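\documentclass[5p,preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of a Result on Positive/Negative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berger, Ilchmann and Ryan have shown that, for a continuous scalar system with a control direction and a bounded continuous perturbation, a funnel feedback drives the state to zero with bounded input. Some systems have two control directions, and for these both negative and positive feedback succeed. We give a short proof of the full result. It selects a single input amplitude and shows, by evaluating one derivative at one instant, that the control never attains it.
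\end{abstract}

\end{frontmatter}

\section{Nonlinear scalar system}
Let $G\colon\R^3\to\R$ be continuous and let $p\colon\R_{\ge0}\to\R$ be bounded and continuous. This note concerns the system
\begin{equation}\label{sys}
\dot x(t)=G(p(t),x(t),u(t)),\quad x(0)=x^0\in\R,
\end{equation}
in which $u$ is the control and $p$ is a perturbation unknown to the controller. Berger, Ilchmann and Ryan \cite{BIR25} use the following substitute for the sign of the input coefficient of a linear system.

\begin{defn}\label{cd}
System \eqref{sys} has {\em control direction} $\eta\in\{-1,+1\}$ if to each non-empty compact $K\subset\R^2$ there corresponds $v^*\in(0,1)$ for which
\[
\chi(s):=\min\{vG(\rho,\xi,sv)\mid(\rho,\xi)\in K,~v^*\le|v|\le1\}
\]
satisfies $\sup_{s\ge0}\chi(\eta s)=+\infty$.
\end{defn}

We say that a feedback {\em achieves the control objective} if, whatever the initial state $x^0$ and the bounded continuous perturbation $p$,
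\begin{itemize}
\item[(i)] the closed loop has a solution, and each solution extends to a global one, defined on $\R_{\ge0}$;
\item[(ii)] along each global solution, $u$ is bounded and $x(t)\to0$ as $t\to\infty$.
\end{itemize}
The main result of \cite{BIR25} is that a particular feedback $u=-\eta h(t,x)$ does so whenever $\eta$ is a control direction. Section~2 gives a short proof under the same hypotheses, citing only the basic existence theory for ordinary differential equations. Section~3 shortens the verification that one system can have both control directions. Earlier work is discussed in Section~4.

\section{Feedback system}
The feedback is that of \cite{BIR25}. Fix a bijection $\varphi\colon\R_{\ge0}\to\R_{\ge0}$ of class $C^1$ which satisfies $\dot\varphi\le c_\varphi(1+\varphi)$ for a constant $c_\varphi>0$. Necessarily, $\varphi$ increases strictly from $\varphi(0)=0$ to $\infty$. On the funnel
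\[
\cF:=\{(t,\xi)\in\R_{\ge0}\times\R\mid\varphi(t)|\xi|<1\},
\]
put
\begin{equation}\label{h}
h(t,\xi):=\frac{\varphi(t)\xi}{1-\varphi(t)|\xi|}.
\end{equation}
With $u(t)=-\eta h(t,x(t))$, system \eqref{sys} becomes
\begin{equation}\label{ivp}
\dot x(t)=G\big(p(t),x(t),-\eta h(t,x(t))\big),\quad x(0)=x^0.
\end{equation}
Solutions are $C^1$ functions with graph in $\cF$; they need not be unique. The set $\cF$ is relatively open in $\R_{\ge0}\times\R$ and contains $(0,x^0)$, and the right-hand side of \eqref{ivp} is continuous on it. Peano's theorem and the continuation theorem \cite[Chapter~II, Theorems~2.1 and~3.1]{Hartman} therefore give the following: a solution exists, and each solution extends to a maximal one $x\colon[0,\omega)\to\R$, $0<\omega\le\infty$, whose graph lies in no compact subset of $\cF$.

The idea of the proof is that the control is constant along each of the curves $\xi=\pm r/\varphi(t)$, $0<r<1$. We choose $r$ so that these constant inputs push the state inwards faster than the curves contract.

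\begin{prop}[\cite{BIR25}]\label{main}
Let $G$ be continuous, let $\eta$ be a control direction for \eqref{sys}, and let $h$ be given by \eqref{h}. Then the feedback $u(t)=-\eta h(t,x(t))$ achieves the control objective.
\end{prop}

\begin{proof}
Let $x\colon[0,\omega)\to\R$ be a maximal solution of \eqref{ivp} and fix $\tau\in(0,\omega)$. On $[0,\tau]$, both $x$ and $\dot x$ are bounded, by continuity. On $[\tau,\omega)$, the function $1/\varphi$ is bounded, and hence so are $|x|<1/\varphi$ and $\dot\varphi/\varphi^2\le c_\varphi(1+\varphi)/\varphi^2$. Thus $(p,x)$ takes its values in a compact set $K$ and, for some $L>0$,
\begin{equation}\label{L}
\min\big\{|\dot x|,\ \dot\varphi/\varphi^2\big\}\le L\quad\text{on }(0,\omega).
\end{equation}
By Definition~\ref{cd}, applied to $K$, there is $s>0$ with $\chi(\eta s)>L$. We claim that
\begin{equation}\label{claim}
\varphi|x|<r:=\frac{s}{1+s}\quad\text{on }[0,\omega).
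\end{equation}

If not, then, as $\varphi(0)=0$, there is a first $t>0$ with $\varphi(t)|x(t)|=r$. Put $v:=-\sgn x(t)$, so that $u(t)=\eta sv$ by \eqref{h}. The function $-v\varphi x$ is less than $r$ on $[0,t)$ and equals $r$ at $t$, so its derivative at $t$ is non-negative:
\[
r\,\dot\varphi(t)/\varphi(t)-\varphi(t)\,v\dot x(t)\ge0.
\]
Hence $v\dot x(t)\le\dot\varphi(t)/\varphi(t)^2$. Since also $v\dot x(t)\le|\dot x(t)|$, the bound \eqref{L} gives the contradiction
\begin{equation}\label{contra}
L\ge v\dot x(t)=vG(p(t),x(t),\eta sv)\ge\chi(\eta s)>L.
\end{equation}

This proves \eqref{claim}. If $\omega$ were finite, the graph of $x$ would lie in the compact set
\[
\{(t,\xi)\mid 0\le t\le\omega,~|\xi|\le\sup|x|,~\varphi(t)|\xi|\le r\}\subset\cF.
\]
So $\omega=\infty$. Finally, \eqref{claim} yields $|u|<r/(1-r)=s$ and $|x(t)|<r/\varphi(t)\to0$ as $t\to\infty$.
\end{proof}

Taking $\eta=+1$ and $\eta=-1$ in turn, we recover the conclusion on polarity.

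\begin{cor}[\cite{BIR25}]\label{both}
If $+1$ and $-1$ are both control directions for \eqref{sys}, then each of the feedbacks $u(t)=-h(t,x(t))$ and $u(t)=h(t,x(t))$ achieves the control objective.
\end{cor}

\section{Example: a system with both control directions}
For continuous $f\colon\R^2\to\R$ and $b\ne0$, the example of \cite{BIR25} is
\begin{equation}\label{G}
G(\rho,\xi,v)=f(\rho,\xi)+bv\sin\big(\ln(1+|v|)\big).
\end{equation}

\begin{prop}[\cite{BIR25}]\label{example}
If $G$ is as in \eqref{G}, then $+1$ and $-1$ are both control directions for \eqref{sys}.
\end{prop}

\begin{proof}
Fix $\eta\in\{-1,+1\}$ and a non-empty compact $K\subset\R^2$, and take $v^*=\frac12$. There are arbitrarily large $s>0$ with $\sin(\ln(1+s))=\sgn(\eta b)$. For $\frac12\le|v|\le1$, the numbers $\ln(1+s|v|)$ and $\ln(1+s)$ differ by at most $\ln2$, and therefore so do their sines. For these $s$, it follows that
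\[
\eta b\sin\big(\ln(1+s|v|)\big)\ge(1-\ln2)|b|>0
\]
and so, for $(\rho,\xi)\in K$,
\begin{align*}
vG(\rho,\xi,\eta sv)&=vf(\rho,\xi)+sv^2\eta b\sin\big(\ln(1+s|v|)\big)\\
&\ge-\max_K|f|+\tfrac14(1-\ln2)|b|s.
\end{align*}
Hence $\sup_{s\ge0}\chi(\eta s)=+\infty$.
\end{proof}

\section{Discussion}
Funnel control originates with Ilchmann, Ryan and Sangwin \cite{IRS02}; see \cite{survey} for a survey. Definition~\ref{cd} is a scalar, signed variant of the high-gain property of \cite[Definition~1.2]{BIR21}. The input nonlinearity in \eqref{G}, and the observation that both polarities work for it, appear in Remarks~1.4 and~1.8 of that paper. Its main theorem treats functional differential equations of arbitrary order with measurable disturbances, a setting which we do not address.

Examining a derivative at a first contact is a classical device in the theory of differential inequalities \cite[\S9]{Walter}, and barrier arguments are standard in funnel control. A recent short instance is due to Berger, Gernandt and Mitra \cite[Theorem~1]{BGM26}, for $\dot y=f(y)+gu$ with constant $g>0$ and a funnel radius bounded away from zero. Their argument uses an inward-pointing estimate throughout a strip adjoining the funnel boundary. Definition~\ref{cd} provides no such strip: in \eqref{G}, the input term changes sign infinitely often as the boundary is approached.

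The proof in \cite{BIR25} meets this difficulty by supposing that the gain $1/(1-\varphi|x|)$ is unbounded. It invokes continuity of $\chi$ to construct a sequence of gain levels and two sequences of times. A further contradiction argument confines $\varphi|x|$ to $[\frac12,1]$ on the resulting intervals, where a differential inequality is then integrated. The simplification here comes from noticing that a continuous trajectory cannot skip a level, so that one favourable level suffices, whatever happens on either side of it. Specifying that level by the input amplitude, rather than by the gain, makes $|v|=1$ at the contact. The three sequences, the continuity of $\chi$, the confinement argument and the integration all drop out, and the value of $v^*$ is irrelevant.

The upper and lower barriers may even be chosen independently. For systems with an additive input term, this leads to an exact criterion. We include it to show what the argument really uses, and claim no priority for the sufficient condition; compare the earlier treatment of funnel control with input nonlinearities in \cite{IR09}.

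\begin{prop}\label{sharp}
Let $g\colon\R\to\R$ be continuous and $\eta\in\{-1,+1\}$. The feedback $u(t)=-\eta h(t,x(t))$ achieves the control objective for $\dot x=f(p,x)+g(u)$, for every continuous $f\colon\R^2\to\R$, if, and only if,
\begin{equation}\label{weak}
\sup_{s\ge0}\,vg(\eta sv)=+\infty\quad\text{for each }v\in\{-1,+1\}.
\end{equation}
\end{prop}

\begin{proof}
Assume \eqref{weak}, and take $x$, $K$ and $L$ as in the proof of Proposition~\ref{main}. For each $v=\pm1$, choose $s_v>0$ with $vg(\eta s_vv)>L+\max_K|f|$ and put $r_v:=s_v/(1+s_v)$. At a first time $t$ with $-v\varphi(t)x(t)=r_v$, we would have $u(t)=\eta s_vv$ and, as in \eqref{contra}, $L\ge v\dot x(t)>L$. Hence $\varphi|x|<\max\{r_{-1},r_{1}\}<1$ on $[0,\omega)$, and the proof ends as before.

Conversely, suppose that $vg(\eta sv)\le C$ for some $v\in\{-1,+1\}$, some $C\in\R$ and all $s\ge0$. Take $f\equiv-v(C+1)$ and $x^0=-v$. For any solution $x$, put $y:=-vx$. Whenever $y\ge0$, the control has the form $\eta sv$ with $s\ge0$, and so $\dot y=C+1-vg(u)\ge1$. Since $y(0)=1$, it follows that $y\ge1$ throughout. Thus no solution tends to zero.
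\end{proof}

For instance, $g(u)=u\sin u$ satisfies \eqref{weak} for both values of $\eta$, so both polarities succeed for every continuous $f$. Yet this system has no control direction in the sense of Definition~\ref{cd}: since $g$ is even, comparing $v=1$ with $v=-1$ shows that $\chi\le0$.

\section{Conclusion}
For the scalar system \eqref{sys} with a control direction, the success of the funnel feedback follows from one fact: along each solution there is an input amplitude which the control cannot reach. This gives global existence, convergence of the state and boundedness of the input together. With the estimate of Section~3, it recovers in full the result of \cite{BIR25} that a feedback and its negative can both achieve the control objective.

\begin{thebibliography}{9}

\bibitem{BIR25}
T.~Berger, A.~Ilchmann, E.P.~Ryan, Some remarks on positive/negative feedback, arXiv:2512.09474, 2025.

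\bibitem{Hartman}
P.~Hartman, Ordinary Differential Equations, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{IRS02}
A.~Ilchmann, E.P.~Ryan, C.J.~Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{survey}
T.~Berger, A.~Ilchmann, E.P.~Ryan, Funnel control -- a survey, Annu. Rev. Control 60 (2025) 101024.

\bibitem{BIR21}
T.~Berger, A.~Ilchmann, E.P.~Ryan, Funnel control of nonlinear systems, Math. Control Signals Systems 33 (2021) 151--194. Numbering as in arXiv:2007.10123.

\bibitem{Walter}
W.~Walter, Ordinary Differential Equations, Springer, New York, 1998.

\bibitem{BGM26}
T.~Berger, H.~Gernandt, P.~Mitra, Euler time-discretization of funnel-controlled dynamics, arXiv:2610.27185, 2026.

\bibitem{IR09}
A.~Ilchmann, E.P.~Ryan, Performance funnels and tracking control, Internat. J. Control 82 (2009) 1828--1840.

\end{thebibliography}

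\end{document}
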